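# Moving Parameters as Tamper-Proof Sensors: An Exact Condition for Identifying Persistent Sensor and Actuator Attacks by a Delayed Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a moving target lets a defender identify malicious sensors and actuators in a detectable linear Gaussian system. Several scalar parameters, each entering the system matrices with rank one, are redrawn secretly and independently at every step from a small range. The adversary learns all states, outputs and parameters after a delay, which need not exceed $2n+1$ steps for $n$ states. The defender must name every channel whose attack energy, relative to the attack's running peak, grows with an exponent above $1/2$. We show that each moving parameter is worth exactly one tamper-proof sensor: identification is possible if and only if the classical invariant zero test is passed after one row per parameter is appended. This holds for bounded attacks and, with continuously distributed parameters, for attacks that may grow exponentially but have no polynomially large jumps. In particular, moving one row of the state matrix lets a single sensor, itself under attack, identify any number of linearly independent attacked channels against a delay of three steps.

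## I. Introduction

Feedback loops in power, water and transportation systems rely on sensors and actuators that an intruder may be able to reach. An intruder who knows the model can hide by exciting zero dynamics [1], or by cancelling at the sensors what he injects at the actuators [2]. An alarm is only the first step in responding. To keep operating, the defender must learn which devices to stop trusting. This is the problem of attack identification.

For time invariant systems its limits are well understood. Pasqualetti et al. [3] characterize identifiability through invariant zeros, and Sandberg and Teixeira [4] treat persistent attacks in discrete time. Fawzi et al. [5] give the corresponding limit for state estimation. In each case, tolerating $q$ attacks requires redundancy against $2q$.

Weerakkody and Sinopoli [6] observed that these limits depend on the adversary's knowledge of the model. Building on [7], they switch secretly among finitely many models. Against an adversary who sees no outputs, they identify all persistent sensor attacks in deterministic systems and destabilizing sensor attacks in stochastic systems. Griffioen et al. [8] develop the approach further. They also consider actuator attacks, but as a problem of detection.

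In [6], a sensor is convicted because no initial state explains its readings. Such consistency checks have a limit. If the adversary might control all sensors, every record is consistent with an attack on the sensors alone, so no actuator is ever convicted. However, an explanation by the wrong channels may require signals that depend on parameters the adversary has not yet seen. This dependence can be measured, and we determine exactly when it suffices. For the adversary and attack classes of Section III:

- We give a necessary and sufficient condition for identifying $q$ simultaneous sensor and actuator attacks. It is the time invariant condition, with one honest sensor added for each moving parameter.
- We show that physical redundancy is unnecessary. For linearly independent channels one sensor suffices, and we find the number of parameters that must move to within one.
- We show that when bounded attacks outnumber the sensors of an observable plant with nondegenerate noise, motion of amplitude $\varepsilon$ requires $\Theta(\varepsilon^{-4})$ samples.

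Several ideas come from earlier work. Teixeira et al. [1] reveal zero dynamics attacks by modifying the system matrices. Combes et al. [9] obtain virtual measurements by signal injection, with no adversary. Dynamic watermarking [10] uses second moment tests against a private excitation. In static sparse recovery, second moments can reveal supports larger than the number of measurements per sample [11], [12]. The closest such result, [12], uses independent Gaussian measurement matrices and fixed signals of bounded magnitude. Here only a few parameters move, they act through the dynamics, and the signals are adaptive and possibly unbounded. Our monitor also uses parity relations [13] and self-normalized martingales [14].

Section II reviews the time invariant problem. Section III states the main theorem and proves necessity, and Section IV derives designs. Sections V and VI prove sufficiency. Section VII studies identification time and the role of the hypotheses. Section VIII gives an example, and Section IX concludes.

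*Notation:* We write $x_{s:t}$ for the stacked vector $(x_s,\dots,x_t)$. The entries of a vector $d$ indexed by $J$ are $d^J$, and the columns of a matrix $B$ indexed by $J$ are $B_J$. The Euclidean norm is $\|\cdot\|$. The letters $c,c'$ denote positive constants that may change between occurrences. For nonnegative random sequences, $a_k\lesssim b_k$ means that almost surely, for every $\beta>0$, there is a finite $c_\beta$ with $a_k\le c_\beta(k+1)^\beta b_k$ for all $k$.

## II. Problem Setup and Previous Results

Consider the system

$$x_{k+1}=A_kx_k+B_kd_k+w_k,\qquad y_k=C_kx_k+D_kd_k+v_k, \tag{1}$$

with state $x_k\in\mathbb R^n$ and output $y_k\in\mathbb R^m$. The variables $x_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, with $P_0>0$ and $Q,R\ge0$.

Each entry of the attack $d_k\in\mathbb R^p$ is a *channel*, such as a sensor or an actuator. The adversary controls a fixed unknown set $K$ of at most $q\le p$ channels, and $d_k$ vanishes outside $K$. The defender knows the system matrices, the noise statistics and the outputs. He can subtract the response to any control input he applies, so we omit that input.

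### A. Previous Results in Identification

Suppose the matrices are constant, and let

$$\mathcal P_J(\lambda)=\begin{bmatrix}A-\lambda I&B_J\\ C&D_J\end{bmatrix}.$$

Attacks on $q$ channels are identifiable exactly when no set of at most $2q$ channels admits an invariant zero [3, Theorem 4.6]. An additive probing input, even a secret one, does not change this [3, Theorem 4.7]. For persistent attacks, the relevant zeros are those with $|\lambda|\ge1$ [4].

Since $\mathcal P_J$ has $n+m$ rows, full column rank for all $|J|\le2q$ requires

$$m\ge\min(2q,p). \tag{2}$$

Our goal is to remove this requirement.

## III. Moving Target Approach for Identification

We let $r$ scalar parameters $\theta_k=(\theta_k^1,\dots,\theta_k^r)$ move, so that

$$\begin{bmatrix}A_k&B_k\\ C_k&D_k\end{bmatrix}=\begin{bmatrix}A&B\\ C&D\end{bmatrix}+\begin{bmatrix}F\\ H\end{bmatrix}\operatorname{diag}(\theta_k)\begin{bmatrix}G&E\end{bmatrix}. \tag{3}$$

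For example, each parameter may be one entry of a system matrix. The $\theta_k^j$ are IID, independent of the noise and initial state, and known to the defender. They are uniform either on $\{-\varepsilon,0,\varepsilon\}$ or on $[-\varepsilon,\varepsilon]$, where $\varepsilon>0$. We make two standing assumptions.

- **(A1)** The pair $(A,C)$ is detectable. We fix $M$ with $A-MC$ Schur stable, and take $\varepsilon$ small enough that all matrices $A_k-MC_k$ are strict contractions in one norm.
- **(A2)** There is an integer $n_2\ge0$ such that, for each $j$, either $H_j\ne0$, or $C_\ell A_{\ell-1}\cdots A_1F_j\ne0$ for some $1\le\ell\le n_2$ and some parameter values.

A parameter that violates (A2) for every $n_2$ has no effect on the output and can be deleted. We may take $n_2\le n$, because the spans of the vectors $A_{\ell-1}\cdots A_1F_j$ with $\ell\le i$ grow strictly with $i$ until they become constant.

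The parameters multiply the *virtual output*

$$z_k=Gx_k+Ed_k .$$

No device measures it. The *augmented system* is the time invariant system $(A,B,\bar C,\bar D)$ with outputs $(y,z)$. Its matrices and its Rosenbrock matrix are

$$\bar C=\begin{bmatrix}C\\ G\end{bmatrix},\qquad \bar D=\begin{bmatrix}D\\ E\end{bmatrix},\qquad \mathcal R_J(\lambda)=\begin{bmatrix}A-\lambda I&B_J\\ C&D_J\\ G&E_J\end{bmatrix}.$$

Let $\mathcal V_i(J)$ be the subspace of states from which inputs on $J$ can keep the augmented output at zero for $i$ steps. Thus $\mathcal V_0(J)=\mathbb R^n$ and

$$\mathcal V_{i+1}(J)=\{x:\ Ax+B_Ja\in\mathcal V_i(J)\text{ and }\bar Cx+\bar D_Ja=0\text{ for some }a\}.$$

These subspaces decrease and stabilize within $n$ steps. Fix $n_1\le n$ with $\mathcal V_{n_1}(J)=\mathcal V_{n_1+1}(J)$ for all $|J|\le q$, and set

$$L=n_1+n_2+1\le 2n+1 .$$

**Attacker Information**

1. The adversary knows the model (3), all probability laws, and the defender's algorithm. He has independent private randomness $\omega$.
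2. At time $k$ he knows $\mathcal F_{k-L}$, where $\mathcal F_k=\sigma(\omega,x_0,\theta_{0:k},w_{0:k},v_{0:k})$, and $\mathcal F_k=\sigma(\omega,x_0)$ for $k<0$.

In effect, he performs perfect system identification and state estimation, but needs $L$ steps to do so.

**Definition 1.** An attack is *admissible* if it is supported on a set $K$ with $|K|\le q$ and each $d_k$ is $\mathcal F_{k-L}$-measurable.

**Definition 2.** Let $\rho_k=\max(1,\|d_0\|,\dots,\|d_k\|)$. An attack is *bounded* if $\sup_k\rho_k<\infty$ almost surely. It is *tempered* if $\rho_{k+1}\lesssim\rho_k$. Channel $i$ is *active* if, for some $\beta>0$,

$$\mathcal E_T^i:=\sum_{k=0}^T(d_k^i/\rho_k)^2\ \ge\ T^{1/2+\beta}\quad\text{for infinitely many }T .$$

The defender knows no bound or growth rate. Tempered attacks include all exponential signals, such as zero dynamics attacks. In a bounded attack, every channel with positive average power is active.

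**Definition 3.** A *monitor* observes $(\theta_k,y_k)$ and may permanently accuse channels at any time. The system is *$q$-identifiable* for a class of attacks if, for every $\delta\in(0,1)$, some monitor satisfies the following under every admissible attack in the class.

1. With probability at least $1-\delta$, no channel outside $K$ is ever accused.
2. Almost surely, every active channel is accused in finite time.

We can now state the main result.

**Theorem 4.** *Assume (A1) and (A2), and consider either of the following cases.*

*(a) Attacks are bounded, the parameters have either law, and $\Lambda=\{\lambda\in\mathbb C:|\lambda|=1\}$.*

*(b) Attacks are tempered, the parameters are uniform on $[-\varepsilon,\varepsilon]$, and $\Lambda=\{\lambda\in\mathbb C:|\lambda|\ge1\}$.*

*The system is $q$-identifiable if and only if*

$$\mathcal R_J(\lambda)\text{ has full column rank for all }|J|\le2q\text{ and }\lambda\in\Lambda. \tag{4}$$

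*When (4) holds, the monitor can be chosen to satisfy property 1 under every admissible attack, whatever its growth.*

The case $r=0$ is included. Applying it to the augmented system shows that moving the parameters and installing honest sensors for $z$ give the same identifiability condition.

*Proof of necessity.* Let $\mathcal R_J(\lambda)(x,\alpha)=0$ with $(x,\alpha)\ne0$, $|J|\le 2q$ and $\lambda\in\Lambda$. Detectability gives $\alpha\ne0$, so we may scale to make $\alpha^i=1$ for some $i$. Extend $\alpha$ by zero, and put $\tilde x_k=\operatorname{Re}(\lambda^kx)$ and $\tilde d_k=\operatorname{Re}(\lambda^k\alpha)$. Since $G\tilde x_k+E\tilde d_k=0$, every parameter sequence gives

$$\tilde x_{k+1}=A_k\tilde x_k+B_k\tilde d_k,\qquad 0=C_k\tilde x_k+D_k\tilde d_k .$$

Partition $J$ into $K_1\ni i$ and $K_2$, each of size at most $q$. The first attack is $\tilde d$ restricted to $K_1$. The second is $-\tilde d$ restricted to $K_2$. Each is either zero or has $\rho_k$ of order $|\lambda|^k$, so both belong to the class considered. Channel $i$ is active in the first, because $\tilde d_k^i=|\lambda|^k\cos(k\arg\lambda)$.

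The first attack from initial state $x_0+\tilde x_0$ gives the same outputs as the second from $x_0$. Translates of $\mathcal N(0,P_0)$ have the same null sets, and hence so do the laws of $(\theta,y)$ under the two attacks. A monitor with property 2 accuses $i$ almost surely under the first attack. It therefore does so under the second, where $i$ is honest. ∎

Sufficiency is proved in Section VI.

**Remark 5.** This argument uses only that the changes in the system matrices have their rows in the row space of $[G\ E]$. Thus (4) is necessary for every moving target with that row space, whatever its amplitude, modes or dwell times, and even against the blind adversary of [6]. Small independent perturbations attain this limit.

## IV. System Design for Identification

Theorem 4 turns the design of a moving target into a sensor placement problem. We first show that (2) can be removed entirely. Both corollaries apply in cases (a) and (b).

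**Corollary 6.** *Let $(A,C)$ be detectable and let $\left[\begin{smallmatrix}B\\ D\end{smallmatrix}\right]$ have full column rank. Choose $f$ with $Cf\ne0$, and move only the state matrix:*

$$A_k=A+f\theta_k^T,\qquad\theta_k\in\mathbb R^n .$$

*For all sufficiently small $\varepsilon>0$, the system is $p$-identifiable with $L=3$.*

*Proof.* Here $G=I$, $E=0$ and $H=0$, and every column of $F$ is $f$. We may take $n_2=1$. Since $\mathcal V_1(J)=\{0\}$, we may take $n_1=1$. A null vector $(x,\alpha)$ of $\mathcal R_J(\lambda)$ has $x=0$ by the last block row, and then $\alpha=0$. ∎

For instance, take $m=1$, $B=[I\ \ 0]$ and $D=[0\ \ 1]$, and let $f$ be a coordinate vector. The adversary may attack every state equation and the only sensor simultaneously. Moving one row of $A$ still reveals which of these $n+1$ channels are active.

Fewer parameters suffice if the plant has some redundancy already.

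**Corollary 7.** *Let $(A,C)$ be detectable, and let $r_0$ be the largest nullity of $\mathcal P_J(\lambda)$ over $|J|\le2q$ and $\lambda\in\Lambda$. Then $q$-identifiability requires $r\ge r_0$. Conversely, suppose $C\neq0$ and every set of at most $2q$ columns of $\left[\begin{smallmatrix}B\\ D\end{smallmatrix}\right]$ is independent. Then $r_0+1$ parameters, all in the state matrix, suffice for small $\varepsilon$.*

*Proof.* Appending $r$ rows lowers the nullity by at most $r$, which gives the first claim.

For the second, take $E=0$, $H=0$ and $CF_j\ne0$ for each $j$. Fix $J$. Every nonzero null vector $(x,\alpha)$ of $\mathcal P_J(\lambda)$ has $x\ne0$. Let $\lambda$ range over the cofinite subset of $\mathbb C$ on which the nullity is at most $r_0$. The points $[x]$ of complex projective space then form a one-parameter algebraic family of linear spaces of dimension at most $r_0-1$. They lie in a variety of dimension at most $r_0$.

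The intersection of $r_0+1$ generic hyperplanes misses this variety. Thus (4) holds for all $G$ outside a proper algebraic set, and so for almost every real $G$ with $r_0+1$ rows. ∎

**Design Recommendations**

1. Choose signals $z$ whose honest measurement would give (4).
2. For each such signal, move a coefficient that multiplies it and whose effect reaches some sensor. That sensor need not be trusted.
3. Use at least three parameter values, and an interval of values if attacks may be unbounded.

## V. Recovering the Virtual Measurements

We now estimate quadratic functions of the virtual output, with a bias of zero under every admissible attack.

The defender runs the observer $\hat x_{k+1}=A_k\hat x_k+M(y_k-C_k\hat x_k)$ from $\hat x_0=0$. Its error $e_k=x_k-\hat x_k$ satisfies

$$e_{k+1}=(A_k-MC_k)e_k+(B_k-MD_k)d_k+w_k-Mv_k . \tag{5}$$

For the window starting at $t$, he forms the prediction errors

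$$\nu_t=\big(y_{t+k}-C_{t+k}A_{t+k-1}\cdots A_t\hat x_t\big)_{k=0}^{L-1}.$$

This is the output of (1) over the window when started from $e_t$. Hence $\nu_t=Y(\vartheta_t)\xi_t$, where $\vartheta_t=\theta_{t:t+L-1}$ and $\xi_t$ stacks $e_t$ with the attack and noise in the window. The entries of $Y$ have degree at most one in each scalar parameter.

By admissibility, $e_t$ and $d_{t:t+L-1}$ are $\mathcal F_{t-1}$-measurable. The parameters and noise in the window are independent of each other and of $\mathcal F_{t-1}$.

Number the times in a window from $0$ to $L-1$. Let $\bar x_k,\bar y_k,\bar z_k$ be the state, output and virtual output that $\xi$ would produce with all parameters equal to zero. These are linear functions of $\xi$. Define $\bar Y$ by $\bar Y\xi=(\bar y_k,\bar z_k)_{k=0}^{n_1}$.

**Theorem 8.** *Under (A2) and either parameter law, for every symmetric matrix $\Pi$ there is a symmetric polynomial matrix $W(\vartheta)$ such that*

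$$\mathbb E\big[Y(\vartheta)^TW(\vartheta)Y(\vartheta)\big]=\bar Y^T\Pi\bar Y .$$

*Proof.* The left sides form a linear space of symmetric matrices. It suffices to show that $\bar Y\Sigma\bar Y^T=0$ for every symmetric $\Sigma$ orthogonal to this space.

Taking $W=Y\Sigma Y^T$ gives $\mathbb E\operatorname{tr}[(Y\Sigma Y^T)^2]=0$, so $Y\Sigma Y^T$ vanishes on the support of $\vartheta$. It has degree at most two in each parameter, and each parameter takes at least three values. Hence it vanishes identically.

Regard $\Sigma$ as a symmetric bilinear form $\langle\cdot,\cdot\rangle_\Sigma$ on linear functions of $\xi$. Its quadratic form vanishes on $\xi\mapsto s^TY(\vartheta)\xi$ for all $s=(s_0,\dots,s_{L-1})$ and all $\vartheta$.

Let $\Delta_k$ be the deviation of the window's state from $\bar x_k$. Then $\Delta_0=0$ and

$$\Delta_{k+1}=A_k\Delta_k+F\operatorname{diag}(\theta_k)\bar z_k .$$

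The output deviates from $\bar y_k$ by $C_k\Delta_k+H\operatorname{diag}(\theta_k)\bar z_k$. Therefore

$$s^TY(\vartheta)\xi=\sum_ks_k^T\bar y_k+\sum_{k,j}\theta_k^j\,\pi_{kj}\,\bar z_k^j, \tag{6}$$

where

$$\pi_{kj}=s_k^TH_j+\sum_{\ell=k+1}^{L-1}s_\ell^TC_\ell A_{\ell-1}\cdots A_{k+1}F_j .$$

The polynomial $\pi_{kj}$ depends only on $s$ and on parameters later than time $k$. Let $U$ be the set of pairs $(k,j)$ for which it is not identically zero. By (A2), $U$ contains every pair with $k\le n_1$.

Consider the map $(s,\vartheta)\mapsto\big(s,(\theta_k^j\pi_{kj})_{U}\big)$. Its Jacobian with respect to $s$ and $(\theta_k^j)_U$ is triangular when the parameters are ordered by decreasing time. The determinant is the nonzero polynomial $\prod_U\pi_{kj}$, so the image contains an open set.

Thus the quadratic form vanishes on $\sum_k s_k^T\bar y_k+\sum_U\tau_{kj}\bar z_k^j$ for an open set of $(s,\tau)$, and hence for all $(s,\tau)$. Polarization gives $\bar Y\Sigma\bar Y^T=0$. ∎

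We apply this to the parity relations of the augmented system. Write

$$\bar Y\xi_t=\mathcal Oe_t+\mathcal Td_{t:t+n_1}+\zeta_t,$$

where $\zeta_t$ is the contribution of the noise. For $|J|\le q$, let $\Pi_J$ be the orthogonal projector whose null space is $\{\mathcal Oe+\mathcal Td:\ e\in\mathbb R^n,\ d\text{ supported on }J\}$. Let $W_J$ be given by Theorem 8, and define

$$\varphi_t^J=\Pi_J\mathcal Td_{t:t+n_1},\qquad Z_t^J=\nu_t^TW_J(\vartheta_t)\nu_t-\mathbb E\|\Pi_J\zeta_t\|^2 .$$

The defender can compute $Z_t^J$. Averaging first over the parameters and then over the noise gives

$$\mathbb E[Z_t^J\mid\mathcal F_{t-1}]=\|\varphi_t^J\|^2. \tag{7}$$

For the true set, $\varphi_t^K=0$. The next result shows that $\varphi^J$ reveals every attacked channel that $J$ omits.

**Theorem 9.** *Assume (4). Let $|K|,|J|\le q$ and $i\in K\setminus J$. There are constants $c$, $h\in\mathbb N$ and $\gamma\in(0,1)$ such that every sequence $d$ supported on $K$ satisfies*

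$$\sum_{k=0}^T(d_k^i)^2\le c\rho_T^2+c\sum_{t=0}^T\|\varphi_t^J\|^2. \tag{8}$$

*In case (b) it also satisfies*

$$|d_k^i|\le c\gamma^k\rho_h+c\sum_{t=0}^{k+h}\gamma^{k+h-t}\|\varphi_t^J\|. \tag{9}$$

*Proof.* Put $I=K\setminus J$, and let $\sigma$ be the forward shift. Then $\varphi^J=\Phi(\sigma)d^I$ for a real polynomial matrix $\Phi$. We first show that $\Phi(\lambda)$ has full column rank for $\lambda\in\Lambda$, working over $\mathbb C$.

Suppose $\Phi(\lambda)\alpha=0$. By the definition of $\Pi_J$, the augmented system has a trajectory $x_k$ with zero output for $0\le k\le n_1$, driven by $\lambda^k\alpha$ on $I$ and by some $a_k$ on $J$. The sequence $x_{k+1}-\lambda x_k$ is a trajectory driven only on $J$, and its output is zero for $n_1$ steps. Hence $x_1-\lambda x_0\in\mathcal V:=\mathcal V_{n_1}(J)$.

Since $\mathcal V=\mathcal V_{n_1+1}(J)$, there is a linear map $P$ with

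$$(A+B_JP)\mathcal V\subseteq\mathcal V,\qquad(\bar C+\bar D_JP)\mathcal V=0 .$$

An eigenvector $x\in\mathcal V$ of $A+B_JP$ with eigenvalue $\lambda$ would give a null vector $(x,Px)$ of $\mathcal R_J(\lambda)$. There is none, so some $x'\in\mathcal V$ solves $(A+B_JP)x'-\lambda x'=\lambda x_0-x_1$. Then $(x_0+x',\ \alpha,\ a_0+Px')$ is a null vector of $\mathcal R_{I\cup J}(\lambda)$, and (4) forces $\alpha=0$.

The greatest common divisor $g$ of the maximal minors of $\Phi$ therefore has no root in $\Lambda$. The adjugates of the corresponding submatrices and Bézout's identity give a polynomial matrix $\Psi$ such that $\Psi\Phi$ is $g$ times the identity. Thus

$$g(\sigma)d^I=\Psi(\sigma)\varphi^J .$$

For (8), apply this identity and Parseval's theorem to $d$ truncated to $[0,T]$ and extended by zero to all integer times. The modulus of $g$ is bounded below on the unit circle. The residual of the truncated sequence equals $\varphi_t^J$ for $0\le t\le T-n_1$. It has at most $2n_1$ other nonzero terms, each of norm at most $c\rho_T$.

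In case (b), all roots of $g$ lie in the open unit disk. Solving the stable recursion gives (9), with $h$ at least the degrees of $g$ and $\Psi$. ∎

## VI. A Monitor for Sensor and Actuator Attacks

The adversary cannot change the mean of $Z_t^K$, but he can make its variance arbitrarily large. The monitor must therefore set its scale from the data. Define

$$\hat\rho_t=\max\Big(1,\ \max_{0\le s\le t-L}\|\nu_s\|\Big),\qquad X_t^J=Z_t^J/\hat\rho_t^2 .$$

Note that $\hat\rho_t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 10.** *In either case of Theorem 4, condition (4) implies $\|\xi_t\|\lesssim\rho_t$ and $\hat\rho_t\lesssim\rho_t\lesssim\hat\rho_t$.*

*Proof.* See the Appendix. ∎

Given $\mathcal F_{t-1}$, each $X_t^J$ is a polynomial of fixed degree in the parameters and noise of its window. Such polynomials form a finite dimensional space, on which the second and fourth moment norms are equivalent. Hence there is a constant $\kappa\ge1$, independent of the attack, with

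$$\mathbb E[(X_t^J)^4\mid\mathcal F_{t-1}]\le\kappa\,\mathbb E[(X_t^J)^2\mid\mathcal F_{t-1}]^2 .$$

Put $\mu=1/(22\kappa)$.

**Lemma 11.** *If $\mathbb EX=0$ and $\mathbb EX^4\le\kappa(\mathbb EX^2)^2<\infty$, then $\mathbb E\,e^{\mu X-X^2}\le1$.*

*Proof.* Let $a=\min(\mathbb EX^2,1)$. Taylor's formula and the bound $x^2e^{|x|-x^2}\le2\min(x^2,1)$ give

$$\mathbb Ee^{\mu X-X^2}\le\mathbb Ee^{-X^2}+\mu\,\mathbb E[Xe^{-X^2}]+\mu^2a .$$

We have $|xe^{-x^2}|\le1$ and $|x(e^{-x^2}-1)|\le x^2$. Since $\mathbb EX=0$, the middle term is at most $\mu a$.

The Paley–Zygmund inequality gives $\Pr(X^2\ge\tfrac12\mathbb EX^2)\ge1/(4\kappa)$. Hence

$$1-\mathbb Ee^{-X^2}\ge\frac{(1-e^{-1/2})\,a}{4\kappa}\ge\frac a{11\kappa}=2\mu a\ge(\mu+\mu^2)a .$$

Combining these bounds proves the claim. ∎

For each $|J|\le q$ and each residue class of $t$ modulo $L$, the monitor forms the following sums over that class:

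$$S_T=\sum_{t\le T}X_t^J,\qquad V_T=1+\sum_{t\le T}(X_t^J)^2 .$$

It permanently *rejects* $J$ once some class satisfies

$$\mu^2S_T^2\ \ge\ 4V_T\log\big(L\sqrt{V_T}/\delta\big). \tag{10}$$

It accuses channel $i$ once every $J$ with $|J|\le q$ and $i\notin J$ has been rejected.

*Proof of sufficiency in Theorem 4.* We first prove property 1 for an arbitrary admissible attack. Take $J=K$ and fix a residue class. Its windows are disjoint, and each $X_t^K$ has conditional mean zero by (7).

For real $b$, apply Lemma 11 conditionally to $bX_t^K$. This shows that $\exp(b\mu S_T-b^2(V_T-1))$ is a nonnegative supermartingale along the class, starting at one. Averaging against the density $e^{-b^2}/\sqrt\pi$ shows the same for

$$V_T^{-1/2}\exp\big(\mu^2S_T^2/(4V_T)\big).$$

By Ville's maximal inequality, this process ever reaches $L/\delta$ with probability at most $\delta/L$. Reaching that level is condition (10). Summing over the $L$ classes, $K$ is rejected with probability at most $\delta$. If $K$ is never rejected, no channel outside $K$ is accused.

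We next prove property 2. Fix $i\in K$ and $J\not\ni i$ with $|J|\le q$. We claim that

$$\mathcal E_T^i\lesssim1+\sum_{t=0}^{T+h}\|\varphi_t^J\|^2/\hat\rho_t^2. \tag{11}$$

By Lemma 10 it suffices to prove this with $\rho_t$ in place of $\hat\rho_t$. In case (a), this follows from (8). In case (b), divide (9) by $\rho_k$ and use $\rho_t\le\rho_{k+h}\lesssim\rho_k$ for $t\le k+h$. The claim follows because convolution with $(\gamma^k)_{k\ge0}$ is bounded on $\ell^2$.

Lemma 10 also gives $|X_t^J|\lesssim1$ and

$$\mathbb E[(X_t^J)^2\mid\mathcal F_{t-1}]\le c\,(1+\|e_t\|+\rho_{t+L})^4/\hat\rho_t^4\lesssim1 .$$

Thus $V_T\lesssim T+1$, and the value of $|S_T|$ required by (10) is $\lesssim\sqrt{T+1}$.

In each class and for each $\beta>0$, the series

$$\sum_t(t+1)^{-1/2-\beta}\big(X_t^J-\mathbb E[X_t^J\mid\mathcal F_{t-1}]\big)$$

has almost surely summable conditional variances, so it converges almost surely. By Kronecker's lemma and (7),

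$$\Big|S_T-\sum_{t\le T}\|\varphi_t^J\|^2/\hat\rho_t^2\Big|\lesssim\sqrt{T+1},$$

where the sum runs over the class.

If $i$ is active, (11) shows that in some class this sum exceeds $T^{1/2+\beta'}$ infinitely often, for some $\beta'>0$. Hence $J$ is rejected. There are finitely many sets $J$, so $i$ is accused in finite time. ∎

## VII. Identification Time and Limitations

Condition (4) does not involve the amplitude $\varepsilon$. The amplitude instead determines how long identification takes.

Fix $\delta\in(0,1/4]$ and a power level $\eta>0$. Consider tests that use the data up to time $T+L$ and return a set of channels. A test *succeeds* if its set lies in $K$ and contains every $i$ with $\sum_{k\le T}(d_k^i)^2\ge\eta(T+1)$. Let $T^*(\varepsilon)$ be the least $T$ for which some test succeeds with probability at least $1-\delta$ under every admissible attack with $\|d_k\|\le1$.

**Theorem 12.** *Suppose $(A,C)$ is observable, $Q,R>0$, $q>m$, and (4) holds on the unit circle. Take $n_2=n$. For every sufficiently small fixed $\eta$, we have $T^*(\varepsilon)=\Theta(\varepsilon^{-4})$ as $\varepsilon\to0$.*

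*Proof.* For the upper bound, we first show that $W_J$ can be chosen of size $O(\varepsilon^{-2})$. By observability, $\pi_{kj}$ at $\vartheta=0$ is a nonzero linear function of $s$ whenever $k\le n_1$.

Suppose only that the coefficients of $Y\Sigma Y^T$ of total degree at most two vanish. Apply the quadratic form of $\Sigma$ to (6), and let $k,k'\le n_1$. The constant term gives $\langle\bar y,\bar y\rangle_\Sigma=0$ for all pairs of output entries in the window. The coefficient of $\theta_k^j$ gives $\langle\bar y,\bar z_k^j\rangle_\Sigma=0$. Using this, the coefficient of $\theta_k^j\theta_{k'}^{j'}$ gives $\langle\bar z_k^j,\bar z_{k'}^{j'}\rangle_\Sigma=0$.

Therefore the linear function $\Sigma\mapsto\operatorname{tr}(\Pi_J\bar Y\Sigma\bar Y^T)$ is a combination of these coefficients, with weights independent of $\varepsilon$. For polynomials of degree at most two in each parameter, a coefficient of total degree $a$ is obtained by averaging against $\varepsilon^{-a}$ times a fixed polynomial in $\vartheta/\varepsilon$. This yields $W_J=O(\varepsilon^{-2})$.

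By (5), $\mathbb E\|e_t\|^4$ is uniformly bounded. Thus $\sum_{t\le T}(Z_t^J-\|\varphi_t^J\|^2)$ is a sum of $L$ martingales and has second moment $O(T\varepsilon^{-4})$. If $J$ omits a channel of power at least $\eta$, then (8) gives $\sum_{t\le T}\|\varphi_t^J\|^2\ge2c'T$ for large $T$.

Reject $J$ when $\sum_{t\le T}Z_t^J\ge c'T$, and accuse channels as before. Chebyshev's inequality bounds the failure probability by $O(\varepsilon^{-4}/T)$.

For the lower bound, take $|K|=m+1$. Consider inputs on $K$ over $n+1$ steps that take the noiseless nominal system from state zero to state zero with zero output. There are $(m+1)(n+1)$ unknowns and only $n+m(n+1)$ linear constraints, so a nonzero such pulse exists.

Delete its leading zeros, scale its peak to one, and repeat it with independent random signs. This attack is admissible. For small $\eta$, some channel has power at least $\eta$ at every horizon.

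Subtract the noiseless nominal trajectory of this attack from the state. As in the derivation of (6), the data are those of the unattacked system with shifted noise. Given $\theta$, the whitened noise during pulse $j$ is shifted by $\pm b_j$, where $\|b_j\|\le c\varepsilon$.

The likelihood ratio of the equal mixture of $\mathcal N(\pm b,I)$ to $\mathcal N(0,I)$ has second moment $\cosh(\|b\|^2)$. The chi-square divergence of the attacked data from the unattacked data therefore satisfies

$$1+\chi^2\le\sup_\theta\ \exp\Big(\tfrac12\sum_j\|b_j\|^4\Big). \tag{12}$$

The exponent is at most $c(T+L+1)\varepsilon^4$. A successful test requires total variation distance at least $1-2\delta\ge1/2$, and hence $\chi^2\ge1$. Thus $T+L+1\ge c'\varepsilon^{-4}$. ∎

**Remark 13.** The following examples show why Theorem 4 needs its restrictions.

1. *The exponent $1/2$ cannot be lowered.* Let $Q,R>0$. Attack one channel with independent signs and $(d_k^i)^2=c/(\sqrt{k+2}\,\log(k+2))$. Its energy has order $\sqrt T/\log T$. For small $c$, (12) gives $1+\chi^2<1/\delta$ over the infinite horizon. By the Cauchy–Schwarz inequality, a monitor with property 1 accuses this channel with probability at most $\sqrt{(1+\chi^2)\delta}<1$.

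2. *Two parameter values are not enough.* The system $y_k=d_k^{(1)}+\theta_kd_k^{(2)}+v_k$, with an uncoupled stable state, satisfies (4). If $\theta_k=\pm\varepsilon$, independent signs on channel 2 give the same law of $(\theta,y)$ as $\varepsilon$ times independent signs on channel 1.

3. *Some growth restriction is needed.* In the same system, let $\theta_k$ be uniform on $[-\varepsilon,\varepsilon]$. Inject $\pm e^{U_k}$, with independent signs and independent $U_k$ uniform on $[4^kN,2\cdot4^kN]$. The attacked channel is active. Using channel 2 in place of channel 1 shifts $U_k$ by $\log|\theta_k|$. The two laws are within total variation $\sum_k\mathbb E\big|\log|\theta_k|\big|/(4^kN)=O(1/N)$, so properties 1 and 2 conflict for large $N$.

The next section shows that some delay is needed as well.

## VIII. Example

Consider a scalar plant whose only actuator and only sensor may both be attacked:

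$$x_{k+1}=(a+\theta_k)x_k+d_k^{\rm act}+w_k,\qquad y_k=x_k+d_k^{\rm sen}+v_k .$$

Without motion, the sensor attack can cancel the effect of the actuator attack, and the pair is not even detectable. With motion, Corollary 6 applies.

Let $\theta_k$ be uniform on $\{-\varepsilon,0,\varepsilon\}$. The polynomials

$$\psi_0=3-\frac{3\theta^2}{\varepsilon^2},\qquad\psi_1=\frac{3\theta}{2\varepsilon^2},\qquad\psi_2=\frac{9\theta^2-6\varepsilon^2}{2\varepsilon^4}$$

satisfy $\mathbb E[\psi_i(\theta)\theta^j]=\mathbf 1_{i=j}$ for $i,j\le2$. Write $(u_0,u_1,u_2)$ for the prediction errors of one window, and set

$$Z^{\rm sen}=u_0^2-2\psi_1(\theta_0)u_0u_1+\psi_2(\theta_0)u_1^2-R,$$

$$Z^{\rm act}=(\psi_0-a\psi_1+a^2\psi_2)(\theta_0)\,\psi_2(\theta_1)\,u_2^2-Q .$$

The coefficient of $\theta_0$ in $u_1$ is the initial error $e$. Averaging $Z^{\rm sen}$ over $\theta_0$ therefore gives $(u_0-e)^2-R=(d_0^{\rm sen}+v_0)^2-R$.

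Averaging $\psi_2(\theta_1)u_2^2$ over $\theta_1$ gives $((a+\theta_0)e+d_0^{\rm act}+w_0)^2$. Averaging against the remaining weight evaluates this quadratic at $\theta_0=-a$.

The two conditional means are thus $(d_0^{\rm sen})^2$ and $(d_0^{\rm act})^2$. A single corrupted sensor measures the power of each attack separately.

Finally, suppose $|a|+\varepsilon<1$ and the delay is reduced from three steps to one. The adversary can then choose the tempered attack $d_k^{\rm sen}=-x_k$. This gives $y_k=v_k$ whether $d^{\rm act}\equiv0$ or $d^{\rm act}\equiv1$, so identification fails under either parameter law.

## IX. Conclusion

For independent rank one parameters, a delayed adversary, and bounded or tempered attacks, a moving target identifies active channels exactly when honest sensors placed at its parameters would. Motion can therefore replace sensor redundancy, even when every sensor and actuator is under attack. Under the hypotheses of Theorem 12, the price is an identification time of order $\varepsilon^{-4}$.

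The results assume that the defender knows the model exactly. They make no promise to name a channel whose signal is very sparse or negligible beside the attack's running peak. Exact conditions for shorter delays, parameters of higher rank, and long dwell times remain open.

## Appendix: Proof of Lemma 10

Gaussian tails and the Borel–Cantelli lemma give $\|w_k\|+\|v_k\|\lesssim1$. By (A1) and (5), $\|e_t\|\lesssim\rho_t$. Since $\rho_{t+L}\lesssim\rho_t$, we obtain $\|\xi_t\|\lesssim\rho_t$, and hence $\hat\rho_t\lesssim\rho_t$.

The reverse bound is immediate on the event that $\rho_t$ is bounded. It remains to treat case (b) on the event $\rho_t\to\infty$.

Let $a_t=\|\varphi_t^\emptyset\|$ and $b_t=\max_{s\le t}a_s$. Both are $\mathcal F_{t-1}$-measurable. By definition, $b_t\le c\rho_{t+n_1}$. By (9) with $J=\emptyset$, $\rho_t\le c\rho_h+cb_{t+h}$. Thus $b_t\to\infty$ on the event considered, and temperedness gives

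$$\rho_t\lesssim1+b_{t-L},\qquad b_{t+1}\lesssim1+b_t, \tag{13}$$

where $b_t=0$ for $t<0$.

We use the Carbery–Wright inequality [15, Theorem 8]. If $f$ is a nonzero polynomial of degree at most $\ell$ in a random vector with a log-concave density, then $\Pr(|f|\le u\,\mathbb E|f|)\le c\,\ell\,u^{1/\ell}$ for all $u>0$, with $c$ an absolute constant.

Given $\mathcal F_{t-1}$, the quantity $\|\nu_t\|^2$ is a polynomial of fixed degree in independent uniform and standard Gaussian variables. Since $W_\emptyset$ is bounded on the parameter range, (7) gives $\mathbb E[\|\nu_t\|^2\mid\mathcal F_{t-1}]\ge c\,a_t^2$. Hence

$$\Pr\big(\|\nu_t\|<u\,a_t\mid\mathcal F_{t-1}\big)\le c\,u^{c'}. \tag{14}$$

Let $\tau_1$ be the first $t$ with $a_t\ge1$. Let $\tau_{j+1}$ be the first $t\ge\tau_j+L$ with $a_t=b_t$. Each event $\{\tau_j=t\}$ belongs to $\mathcal F_{t-1}$, and the windows starting at these times are disjoint. If $b_t\to\infty$, all $\tau_j$ are finite.

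Fix $\beta>0$. Call $j$ *bad* if $\tau_j<\infty$ and $\|\nu_{\tau_j}\|<j^{-\beta}b_{\tau_j}$. By (14) and successive conditioning, the probability that $j,\dots,j+N$ are all bad is at most $(c\,j^{-\beta c'})^{N+1}$. Choose $N$ so that this is summable in $j$. Almost surely, every sufficiently late run of $N+1$ indices then contains one that is not bad.

For large $t$, choose $j$ with $\tau_j\le t-L<\tau_{j+1}$. Then $j\le t$, and one of $j-N,\dots,j$ is not bad. Therefore

$$\hat\rho_t\ge t^{-\beta}\,b_{\tau_{j-N}} .$$

From time $\tau_1$ on, $b_s$ can increase only within the windows $[\tau_i,\tau_i+L-1]$. It thus increases at most $(N+1)L$ times between $\tau_{j-N}$ and $t-L$. By (13), the largest factor by which it increases in one step during $[\tau_1,t]$ is $\lesssim1$. Consequently

$$\rho_t\lesssim b_{t-L}\lesssim b_{\tau_{j-N}}\le t^\beta\hat\rho_t .$$

Letting $\beta$ decrease to zero along a sequence gives $\rho_t\lesssim\hat\rho_t$. ∎
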